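\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HH}{{\cal H}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\wto}{\rightharpoonup}
\begin{document}
\title{On Borel Criteria for the Solution Existence of Nonconvex Quadratic Programming Problems in Separable Hilbert Spaces: Two Dichotomy Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We minimize an arbitrary continuous quadratic function under finitely many convex quadratic constraints in a separable infinite dimensional real Hilbert space. We fix the operators of the constraints and ask whether solution existence is decided by a Borel condition on the remaining data. For two quadratic constraints and any finite number of linear ones, this is so if and only if the two operators are linearly dependent modulo compact operators. For any finite number of prescribed operators, accompanied by at least six freely chosen constraints of finite rank, it is so if and only if the prescribed operators are all compact or are pairwise linearly dependent modulo operators of finite rank. In the positive cases we give an explicit necessary and sufficient condition, with no Legendre or compactness assumption on the objective, and a Borel choice of solutions. In the negative cases, every analytic subset of $[0,1]$ is the set of solvable members of a segment of problems which differ only in the linear term of the objective.
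\end{quote}

\section{Introduction}

A first question about a quadratic programming problem is whether its infimum is attained. We study it for
\begin{align}\label{QP}
\begin{cases}
\min\ f(x):=\frac12\langle x,Tx\rangle+\langle c,x\rangle\\
\mbox{s.t. } x\in\HH:\ g_i(x):=\frac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\leqslant0,\quad i=1,\dots,m.
\end{cases}\tag{QP}
\end{align}
Throughout, $\HH$ is a separable infinite dimensional real Hilbert space, all the operators in \eqref{QP} are bounded and self-adjoint, and $T_1,\dots,T_m$ are positive semidefinite.

In finite dimensions and under linear constraints, Frank and Wolfe \cite{FW} showed that a finite infimum is attained, and Eaves \cite{Eaves} gave a necessary and sufficient condition for solvability. Luo and Zhang \cite{LZ} allowed one convex quadratic constraint and showed that attainment can fail with two. Lee, Li and Pham \cite{LLP} recently allowed one convex polynomial constraint, as conjectured by Belousov and Klatte \cite{BK}. In any fixed finite dimension some exact criterion always exists, since the solvable data form a semialgebraic set.

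In Hilbert spaces, Bonnans and Shapiro \cite[Theorem 3.128]{BS} treated Legendre objectives under linear constraints. Dong and Tam \cite{DT} treated several convex quadratic constraints when the objective form is Legendre, or when all the operators are compact with closed range. They also assume a recession condition, which they show is not necessary. Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia \cite{GMM} obtained exact conditions for a single indefinite quadratic constraint. Bednarczuk and Bruccola \cite{BB} characterized the minimizers for a special class with several constraints.

Our aim is to find the constraint operators for which an exact criterion is possible when the objective is unrestricted. By a criterion we mean a Borel condition on the data. This covers every test built from the matrix entries by countably many arithmetic operations, comparisons and passages to the limit. We prove the following.

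1) Fix $T_1,T_2$ and allow any finite number of further linear constraints. A criterion exists if and only if $T_1,T_2$ are linearly dependent modulo compact operators (Theorem \ref{two}).

2) Fix $T_1,\dots,T_l$ and allow $k\geqslant6$ further constraints with arbitrary operators of finite rank. A criterion exists if and only if $T_1,\dots,T_l$ are all compact or are pairwise linearly dependent modulo operators of finite rank (Theorem \ref{many}).

So the two operator properties used in \cite{DT}, compactness and compactness with closed range, give the exact dividing lines. One criterion serves in all the positive cases: the solution set of an explicit weakly lower semicontinuous relaxation must contain a bounded minimizing sequence of \eqref{QP} (Theorem \ref{criterion}). In each negative case, every analytic set occurs as a solvability set. There is then even a segment of solvable problems on which no Borel algorithm always converges to a solution (Corollary \ref{nosolver}).

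The closest precedent we know for the negative results is due to Kaufman \cite{Kaufman}. By renorming a Banach space, he realized analytic sets as the sets of points having a nearest point in a nonreflexive subspace. Here the space is Hilbert and the constraint operators are prescribed. Our relaxation adapts a familiar convexification of the trust region problem; see \cite{HK}. Prescribing compressions of operators by means of weakly null sequences is a known technique; see \cite{Bourin}. The series $G$ in Lemma \ref{model} comes from the theory of rank one perturbations \cite{Donoghue}.

Section 2 collects the preliminaries. Section 3 proves the existence criterion, and Section 4 proves the two classification theorems.

\section{Preliminaries}

Put $Q(x)=\frac12\langle x,Tx\rangle$ and $Q_i(x)=\frac12\langle x,T_ix\rangle$. Let $F$ be the constraint set of \eqref{QP} and $f^*=\inf_Ff$. Additive constants in the objective are ignored. The {\it Slater condition} means that all the $g_i$ are negative at some point.

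Weak closedness, continuity and lower semicontinuity are understood sequentially. If $h_k\wto0$, then
\[
f(x+h_k)-f(x)-Q(h_k)\to0 .
\]
Hence $f$ is weakly lower semicontinuous if and only if $\liminf Q(h_k)\geqslant0$ for all such sequences. It is weakly continuous if and only if $T$ is compact. Projecting a weakly null sequence onto a closed subspace of finite codimension changes it by a norm null sequence. We use this without further comment.

Fix an orthonormal basis $(\varepsilon_n)$ of $\HH$. The data $d=(T,c,T_i,c_i,\alpha_i)$, with the $\sigma$-algebra generated by their coordinates, form a standard Borel space. The functions $f$ and $g_i$ are jointly Borel in $(d,x)$. We regard $\HH$ as a subset of $\R^\N$. This does not change its Borel sets, and closed balls become compact and carry the weak topology. The term {\it $\sigma$-compact} refers to this embedding. In particular, weakly closed sets are $\sigma$-compact. A set is {\it analytic} if it is the projection of a Borel set.

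\begin{definition}
Let $\cal C$ be a Borel class of problems \eqref{QP}.
\begin{itemize}
\item[\rm(a)] $\cal C$ is \emph{tame} if its solvable members form a Borel set, and some Borel map assigns a solution to each of them.
\item[\rm(b)] A \emph{segment} is a family of problems, indexed by $\tau\in[0,1]$, in which $c=c'+\tau c''$ and all other data are fixed. $\cal C$ is \emph{wild} if for every analytic set $E\subset[0,1]$ it contains a segment, with finite optimal values, whose members are solvable exactly for $\tau\in E$.
\end{itemize}
\end{definition}

Since there are analytic sets which are not Borel, the solvable members of a wild class do not form a Borel set. We need the following classical results.

\begin{theorem}\label{dst}{\rm(See \cite[18.18, 14.3 and Section 35.A]{Kechris})}
\begin{itemize}
\item[\rm(a)] {\rm(Arsenin--Kunugui)} Let $X$ be a standard Borel space, $Y$ a Polish space, and $B\subset X\times Y$ a Borel set with $\sigma$-compact sections $B_x$. Then $\{x\mid B_x\ne\emptyset\}$ is Borel, and on this set there is a Borel map $x\mapsto y(x)\in B_x$.
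\item[\rm(b)] Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]\times\{0,1\}^\N$.
\item[\rm(c)] There are analytic sets $E_0,E_1$ with union $[0,1]$ such that no Borel set $B$ satisfies $B\subset E_0$ and $[0,1]\setminus B\subset E_1$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{meas}
Let $C(d)\subset\HH$ be closed convex sets such that $\{(d,x)\mid x\in C(d)\}$ is Borel. Then $\{d\mid C(d)\neq\emptyset\}$ is Borel, and on this set the metric projection of any $a\in\HH$ onto $C(d)$ is Borel in $d$. If $\varphi(d,x)$ is Borel, and norm continuous in $x$, then $\inf_{C(d)}\varphi(d,\cdot)$ is Borel in $d$.
\end{lemma}
{\it Proof.} The sets $\{x\in C(d)\mid\|x-a\|\leqslant r\}$ are weakly compact. By Theorem \ref{dst}(a), ${\rm dist}(a,C(d))$ is Borel. So the projection of $a$ has a Borel graph, and it is Borel by the same theorem. The projections of a dense sequence of $\HH$ are dense in $C(d)$, and the infimum may be taken over them.
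\qed

\smallskip
In particular, $f^*$ is Borel in $d$, and ``$x$ solves the problem $d$'' is a Borel relation.

\section{Existence results}

This section uses the following assumption on the constraints.

\medskip
\noindent{\bf Condition P}: There are numbers $\kappa_1=1$ and $\kappa_2,\dots,\kappa_m\geqslant0$ such that every $T_i-\kappa_iT_1$ is compact, and one of the following holds:
\begin{itemize}
\item[(a)] $T_1$ is compact;
\item[(b)] every $T_i-\kappa_iT_1$ has finite rank;
\item[(c)] $m\geqslant 2$ and $T_i=0$ for all $i\geqslant3$.
\end{itemize}

The first lemma shows that the Slater condition can always be arranged.

\begin{lemma}\label{slater}
Let $a\in F$ and $I^==\{i\mid g_i=0\mbox{ on }F\}$. Let $\Pi$ be the orthogonal projection onto
\[
L=\{h\mid T_ih=0,\ \langle c_i,h\rangle=0\ \mbox{ for all } i\in I^=\}.
\]
Substitute $a+\Pi x$ for $x$, and replace the constraints in $I^=$ by $-1\leqslant0$. The new problem satisfies the Slater condition, and $x\mapsto a+\Pi x$ maps its constraint set onto $F$. Condition P is preserved, with the same $\kappa_i$.
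\end{lemma}
{\it Proof.} If $a+h\in F$ and $i\in I^=$, then $g_i(a+th)=0$ on $[0,1]$. So $Q_i(h)=0$, which gives $T_ih=0$ and then $\langle c_i,h\rangle=0$. Thus $F\subset a+L$, and these $g_i$ vanish on $a+L$. Every other $g_i$ is negative at some point of $F$, and all of them are negative at the average of these points. The new operators are $\Pi T_i\Pi$.
\qed

\medskip
In the next two lemmas we assume Condition P, the Slater condition and $f^*>-\infty$. Define
\begin{gather*}
\gamma=\max\{g_i/\kappa_i\mid\kappa_i>0\},\\
\mu=\inf\{\lambda\geqslant0\mid Q+\lambda Q_1\mbox{ is weakly lower semicontinuous}\},\qquad \tilde f=f+\mu\gamma .
\end{gather*}
The function $\gamma$ is convex and continuous, $\gamma\geqslant g_1$, and $\gamma-g_1$ is weakly continuous. Let $R$ be the set of minimizers of $\tilde f$ on $F$.

\begin{lemma}\label{relax}
The number $\mu$ is finite, and it is zero if $T_1$ is compact. The function $\tilde f$ is weakly lower semicontinuous and $\inf_F\tilde f=f^*$. The set $R$ is weakly closed, and the solution set of \eqref{QP} is $\{x\in R\mid\mu\gamma(x)=0\}$.
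\end{lemma}
{\it Proof.} Let $0\leqslant\lambda<\mu$. There is a sequence $h_k\wto0$ with $Q(h_k)\to a$, $Q_1(h_k)\to a_1\geqslant0$ and $a+\lambda a_1<0$. Let $x$ satisfy all constraints strictly. If $t^2a_1<-\gamma(x)$, then $x+th_k\in F$ for large $k$, so
\[
f^*\leqslant f(x)+t^2a .
\]
As $f^*$ is finite, $a_1>0$. Letting $t^2\uparrow-\gamma(x)/a_1$ gives $f^*\leqslant f(x)+\lambda\gamma(x)$. Since $\gamma(x)<0$, it follows that $\mu<\infty$.

Strictly feasible points are dense in $F$. So letting $\lambda\uparrow\mu$ gives $f^*\leqslant\tilde f\leqslant f$ on $F$, and these inequalities are trivial when $\mu=0$. The set whose infimum defines $\mu$ is a closed half-line, and it is $[0,\infty)$ if $T_1$ is compact. Hence $\tilde f=(f+\mu g_1)+\mu(\gamma-g_1)$ is weakly lower semicontinuous. The remaining claims follow.
\qed

\medskip
Put
\[
R'=\{x\in R\mid\gamma(x)<0\},\qquad R^+=\{x\mid\tilde f(x)\leqslant f^*,\ g_i(x)\leqslant0\mbox{ whenever }\kappa_i=0\}.
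\]
The set $R^+$ is weakly closed and contains $R$. An {\it escape path} is a Lipschitz map $\xi:[0,1]\to R^+$ with $\gamma(\xi(0))\leqslant0<\gamma(\xi(1))$. Such a path has a point at which $\gamma=0$, and every such point solves \eqref{QP}.

\begin{lemma}\label{alt}
Suppose that $\mu>0$ and there is no escape path. Then $R'$ is covered by finitely many closed affine subspaces, on each of which $\gamma$ is weakly continuous.
\end{lemma}
{\it Proof.} We may assume $R'\ne\emptyset$. By Lemma \ref{relax}, $T_1$ is not compact, so (b) or (c) of Condition P holds. We will use the following observation.
\begin{itemize}
\item[$(*)$] Let $W$ be a closed affine subspace, and $N$ a closed subspace of finite codimension in its direction space. If $x+N\subset R^+$ for some $x\in R'$, then $\gamma$ is weakly continuous on $W$.
\end{itemize}
Indeed, if $h\in N$ and $Q_1(h)>0$, a segment of the ray $x+th$, $t\geqslant0$, is an escape path. So $T_1N=\{0\}$, and $T_1$ has finite rank on the direction space of $W$.

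\smallskip
{\it Case} (b). All the functions $g_i-\kappa_ig_1$ are invariant under translation by a closed subspace $\HH'$ of finite codimension. So each $x\in R'$ is a local minimizer of $f+\mu g_1$ on $x+\HH'$, and
\[
R'\subset W:=\{x\mid\nabla(f+\mu g_1)(x)\perp\HH'\}.
\]
Now $(*)$ applies with $N=\HH'\cap\ker(T+\mu T_1)$.

\smallskip
{\it Case} (c). Here $\kappa_i=0$ for $i\geqslant3$. Let $P$ be the polyhedron defined by these linear constraints, and $\HH'=\{c_3,\dots,c_m\}^\perp$. Put
\[
A=f+\mu g_1-f^*,\qquad B=\begin{cases}f+\mu g_2/\kappa_2-f^*&\mbox{if }\kappa_2>0,\\ g_2&\mbox{if }\kappa_2=0.\end{cases}
\]
Then $R^+=\{x\in P\mid A(x)\leqslant0,\ B(x)\leqslant0\}$. By Lemma \ref{relax}, $\max(A,B)\geqslant0$ on $P\cap\{\gamma<0\}$.

Fix a subset of the constraints $i\geqslant3$. Let $\HH_0$ be the affine subspace on which they vanish, and $R'_0$ the set of points of $R'$ at which exactly these linear constraints are active. It suffices to cover $R'_0$. From now on, gradients and Hessians are taken within $\HH_0$.

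For $s\in[0,1]$, let $L_s=(1-s)A+sB$, let $q_s$ be its quadratic part, and put
\[
W_s=\{x\in\HH_0\mid L_s(x)=0,\ \nabla L_s(x)=0\}.
\]
A quadratic function is constant on its critical set, so $W_s$ is empty or a closed affine subspace. Each $x\in R'_0$ is a local minimizer of $\max(A,B)$ on $\HH_0$, with value $0$. By the first order condition it belongs to some $W_s$.

{\it Step 1: reduction to finitely many $W_s$.} Suppose that some $x\in R'_0$ is outside $W_0\cup W_1$, and let $x\in W_s$ with $0<s<1$. Then $A(x)=B(x)=0$, the vector $n=\nabla A(x)$ is nonzero, and $\nabla B(x)=-\frac{1-s}sn$. Given a direction $h\perp n$ of $\HH_0$, we can choose $\sigma$ so that both $A$ and $B$ equal $t^2q_s(h)+O(t^3)$ at $x+th+t^2\sigma n$. Therefore
\begin{equation}\label{second}
q_s\geqslant0\quad\mbox{on } n^\perp .
\end{equation}

Let $y\in R'_0\setminus(W_0\cup W_1\cup W_s)$, say $y\in W_{s'}$, and put $h=y-x$. Both $A$ and $B$ vanish at $x$ and $y$, so
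\[
q_s(h)=L_s(y)=0,\qquad q_{s'}(h)=L_{s'}(x)=0 .
\]
As $s\ne s'$, we get $q_0(h)=0$, and then $\langle n,h\rangle=A(y)=0$. By \eqref{second}, $h$ minimizes $q_s$ on $n^\perp$. Hence $\nabla L_s(y)=\nabla q_s(h)\in\R n$. Since also $\nabla L_{s'}(y)=0$, the point $y$ lies in
\[
W_*=\{y\in\HH_0\mid\nabla A(y),\nabla B(y)\in\R n\}.
\]
Observation $(*)$ applies to $W_*$ at the point $x$, with $N$ the set of $h\in\HH'\cap n^\perp$ annihilated by the Hessians of $A$ and $B$. It remains to cover $R'_0\cap W_s$ for at most three values of $s$.

{\it Step 2: a single subspace $W=W_s$, $s\in[0,1]$.} Let $\psi$ be the restriction of $B-A$ to $W$. On $W$ we have $A=-s\psi$ and $B=(1-s)\psi$. Let $W'$ be the set of critical points of $\psi$ at which $\psi=0$. If $R'_0\cap W$ is nonempty and lies in $W'$, we apply $(*)$ to $W'$, with $N$ the set of its directions belonging to $\HH'$.

This settles the case $\kappa_2=0$, $s=1$. Indeed, $g_2=0$ on $W$ in that case, so by Lemma \ref{relax} each point of $R'_0\cap W$ is a local minimizer of $A=-\psi$ on $W$, with value $0$.

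In the other cases $\psi$ is weakly continuous, because it equals $\mu(g_2/\kappa_2-g_1)$ or $g_2/(1-s)$. Suppose there is $x\in(R'_0\cap W)\setminus W'$. We claim that $\gamma$ is weakly continuous on $W$. If not, there are directions $h_k\in\HH'$ of $W$ with $h_k\wto0$ and, after scaling, $Q_1(h_k)\to a>-\gamma(x)$. For any direction $v$ of $W$, the polynomials $(t,\sigma)\mapsto\psi(x+th_k+\sigma v)$ converge coefficientwise to $\psi(x+\sigma v)$.

If $\psi(x)\ne0$, put $\xi_k(t)=x+th_k$. If $\psi(x)=0$, choose $v$ so that the derivative of $\psi$ at $x$ along $v$ is nonzero. For large $k$, the equation $\psi(x+th_k+\sigma v)=0$ has a simple root $\sigma_k(t)$, smooth in $t\in[0,1]$ and tending to $0$ uniformly. Put $\xi_k(t)=x+th_k+\sigma_k(t)v$.

In either case, for large $k$ the path $\xi_k$ stays in $P$, and $A,B$ keep the signs they have at $x$. So it stays in $R^+$. Moreover $\gamma(\xi_k(0))\to\gamma(x)<0$ and $\gamma(\xi_k(1))\to\gamma(x)+a>0$. This is an escape path, a contradiction.
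\qed

\begin{theorem}\label{criterion}{\rm(Existence criterion)}
Suppose that \eqref{QP} satisfies Condition P and the Slater condition, and that $f^*>-\infty$. Then \eqref{QP} has a solution if and only if there is a bounded sequence $\{x^k\}$ of minimizers of $\tilde f$ on $F$ such that $\mu\gamma(x^k)\to0$.
\end{theorem}
{\it Proof.} A solution gives a constant sequence of this kind, by Lemma \ref{relax}. Conversely, let $\{x^k\}$ be such a sequence. A solution exists if $\mu=0$, if some $\gamma(x^k)=0$, or if there is an escape path. Otherwise, by Lemma \ref{alt}, a subsequence lies in one closed affine subspace on which $\gamma$ is weakly continuous, and converges weakly. Its limit $x$ belongs to $R$ and has $\gamma(x)=0$, so it is a solution.
\qed

\medskip
On $R$ we have $f=f^*-\mu\gamma$, so the condition says that $R$ contains a bounded minimizing sequence of \eqref{QP}. If $F$ is bounded, then $R$ is nonempty and the criterion is simply $\mu\sup_R\gamma=0$.

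\begin{example}{\rm
On $L_2[0,1]$, let $\|b\|\leqslant1$ and
\[
f(x)=\int_0^1\big((t-1)x(t)^2-2tb(t)x(t)\big)dt,\qquad g_1(x)=\|x\|^2-1.
\]
Let $g_2$ be any convex quadratic function with compact operator such that $g_2(0)<0$ and $g_2(b)\leqslant0$. Then $\mu=1$, and $\tilde f(x)=\int_0^1t(x-b)^2dt$ up to a constant. Thus $R=\{b\}$, and the problem is solvable exactly when $\|b\|=1$.}
\end{example}

\begin{theorem}\label{tame}
Fix $m$ and $\kappa_1,\dots,\kappa_m$. Every Borel class of problems which satisfy Condition P with these numbers is tame.
\end{theorem}
{\it Proof.} We may restrict to the Borel set on which $f^*$ is finite. In Lemma \ref{slater}, take for $a$ the point of $F$ of minimal norm. By Lemma \ref{meas}, this point, the set $I^==\{i\mid\inf_Fg_i=0\}$ and the operator $\Pi$ are Borel in $d$. So we may assume the Slater condition. The number $\mu$ is Borel in $d$, since for $\lambda\geqslant0$
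\[
\mu\leqslant\lambda\iff\lim_{n\to\infty}\inf\{Q(h)+\lambda Q_1(h)\mid\|h\|\leqslant1,\ h\perp\varepsilon_1,\dots,\varepsilon_n\}=0 .
\]

Regard paths as elements of the Polish space $C[0,1]^\N$. By the Arzel\`a--Ascoli theorem, the paths whose norm and Lipschitz constant are at most $n$ form a compact set. Within this set, the conditions $\xi([0,1])\subset R^+$ and $\gamma(\xi(0))\leqslant0$ are closed, and the condition $\gamma(\xi(1))>0$ is open. So the escape paths of each problem form a $\sigma$-compact set. Being an escape path is jointly Borel in $(d,\xi)$, since it suffices to test rational $t$.

By Theorem \ref{dst}(a), the problems having an escape path form a Borel set, and a path can be chosen in a Borel way. A second application chooses a zero of $\gamma\circ\xi$, and hence a solution.

For every other problem the solution set is $\sigma$-compact. If $\mu=0$, it is $R$. If $\mu>0$ and $W$ is the union of the subspaces in Lemma \ref{alt}, it is
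\[
(R\setminus W)\cup\{x\in R\cap W\mid\gamma(x)=0\}.
\]
The first set is a difference of weakly closed sets, and the second is weakly closed. Theorem \ref{dst}(a) completes the proof.
\qed

\section{Classification results}

We first construct a diagonal operator whose resolvent records a given $G_\delta$ set. We then build it into problems with prescribed constraint operators.

Let ${\cal A}=\{0,1,2,3\}\times\{0,1\}$ and $\Omega={\cal A}^\N$. For $\omega=((i_n,j_n))_{n\geqslant1}$, put $\pi(\omega)=\sum_ni_n4^{-n}$. The map $\omega\mapsto(\pi(\omega),(j_n))$ is a continuous surjection onto $[0,1]\times\{0,1\}^\N$. By Theorem \ref{dst}(b), every analytic subset of $[0,1]$ is $\pi(Z)$ for some $G_\delta$ set $Z\subset\Omega$.

\begin{lemma}\label{model}
Let $Z\subset\Omega$ be a $G_\delta$ set and $U$ a bounded open interval. There are an operator $M={\rm diag}(t_j)$ on $\ell^2$ with distinct $t_j\in U$, vectors $b,e\in\ell^2$ with $b\ne0$, and a continuous injection $\lambda:\Omega\to U$ such that:
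\begin{itemize}
\item[\rm(a)] The equation $(M-\lambda(\omega))x=b$ has a unique solution $x_\omega$. It satisfies $\langle e,x_\omega\rangle=\pi(\omega)$ and $\|x_\omega\|\leqslant1$, and $\|x_\omega\|=1$ exactly when $\omega\in Z$.
\item[\rm(b)] If $\|x\|=1$ and $(M-t)x=b$ for some real $t$, then $x=x_\omega$ for some $\omega\in Z$.
\item[\rm(c)] For every $\omega$ there are unit vectors $x^k\wto x_\omega$ with $(M-\lambda(\omega))x^k\to b$. If $\omega\in Z$, one may take $x^k=x_\omega$.
\end{itemize}
\end{lemma}
{\it Proof.} By an affine change of the $t_j$ and a scaling of $b$, we may take $U=(0,1)$. Write $Z=\bigcap_{i\geqslant1}O_i$ with $O_i$ open and $O_1=\Omega$. The function $\phi=\sum_i2^{-i}{\bf 1}_{O_i}$ is lower semicontinuous, takes values in $[\frac12,1]$, and equals $1$ exactly on $Z$.

For a word $s\in{\cal A}^n$, $n\geqslant1$, let $s^-$ be $s$ without its last letter. Let $\pi_s$ be the corresponding $n$-th partial sum of $\pi$, and
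\[
\phi_s=\min\{\phi(\omega)\mid\omega\mbox{ begins with }s\}-\tfrac12\left(\tfrac34\right)^n .
\]
For the empty word, let both numbers be $0$. Then
\begin{equation}\label{incr}
\phi_s-\phi_{s^-}\geqslant\tfrac18\left(\tfrac34\right)^{n-1},\qquad|\pi_s-\pi_{s^-}|\leqslant3\cdot4^{-n}.
\end{equation}
Along the initial words of $\omega$ we have $\phi_s\to\phi(\omega)$ and $\pi_s\to\pi(\omega)$.

We choose the triples $(t_j,b_j,e_j)$, with $b_j>0$, in finite batches. Put
\[
G_n(t)=\sum\frac{b_j^2}{(t_j-t)^2},\qquad P_n(t)=\sum\frac{e_jb_j}{t_j-t},
\]
where the sums run over the first $n$ batches. We also choose pairwise disjoint nondegenerate closed intervals $I_s\subset I_{s^-}$, $s\in{\cal A}^n$. They have length at most $2^{-n}$, contain no $t_j$ of the first $n$ batches, and satisfy
\begin{equation}\label{approx}
|G_n-\phi_s|\leqslant4^{-n-2},\qquad|P_n-\pi_s|\leqslant4^{-n-2}\quad\mbox{on }I_s .
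\end{equation}
For $n=0$, take the interval $[\frac13,\frac23]$.

At step $n$, choose distinct points $\lambda_s\in{\rm int}\,I_{s^-}$, $s\in{\cal A}^n$. Let $\Lambda$ consist of these points together with $0$ and $1$. Put
\[
a_s=\phi_s-G_{n-1}(\lambda_s),\qquad d_s=\pi_s-P_{n-1}(\lambda_s).
\]
By \eqref{incr} and \eqref{approx}, $a_s\geqslant\frac1{16}(\frac34)^{n-1}$ and $|d_s|\leqslant4^{1-n}$. There are $8^n$ words, so
\begin{equation}\label{ebound}
\sum_{s\in{\cal A}^n}d_s^2/a_s\leqslant128\left(\tfrac23\right)^{n-1}.
\end{equation}

The $n$-th batch depends on a small $\delta>0$ and has two parts. The first part consists of the triples
\[
\big(\lambda_s+\delta,\ \delta\sqrt{a_s},\ d_s/\sqrt{a_s}\big),\qquad s\in{\cal A}^n .
\]
The triple indexed by $s$ contributes exactly $a_s$ to $G_n(\lambda_s)$ and $d_s$ to $P_n(\lambda_s)$. Its contributions at the other points of $\Lambda$ tend to $0$ with $\delta$.

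For the second part, let $V_n=\{t\in[0,1]\mid{\rm dist}(t,\Lambda)\geqslant\delta\}$. For small $\delta$ this is a finite union of nondegenerate intervals. For a sufficiently large $N>4\delta^{-3}$, choose $N$ unused points $t_j\in V_n$ forming a $2/N$-net of $V_n$. Give them $b_j^2=\delta^3/N$ and $e_j=0$. Together they contribute at most $\delta$ to $G_n$ on $\Lambda$, and at least $\delta^3N/4>1$ on $V_n$.

Fix $\delta\leqslant2^{-n}$ so small that $\lambda_s+\delta\in I_{s^-}\setminus\Lambda$, that \eqref{approx} holds strictly at each $\lambda_s$, and that the batch contributes less than $2^{-n}$ to each of $G_n(0)$ and $G_n(1)$. By continuity, sufficiently short intervals $I_s$ around the $\lambda_s$ complete the step.

Let $G=\lim G_n$, with values in $(0,\infty]$. Then $\|b\|^2\leqslant G(0)<1$, and $e\in\ell^2$ by \eqref{ebound}. Let $\lambda(\omega)$ be the common point of the intervals indexed by the initial words of $\omega$. This is a continuous injection, and its values differ from all $t_j$. Put $x_\omega=(b_j/(t_j-\lambda(\omega)))_j$. By \eqref{approx}, $\|x_\omega\|^2=\phi(\omega)$ and $\langle e,x_\omega\rangle=\pi(\omega)$. This proves (a).

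In (b) we have $G(t)=1$. But $G<1$ outside $(0,1)$. Also, a point of $(0,1)\setminus\lambda(\Omega)$ belongs to $V_n$ for large $n$, so $G>1$ there. Hence $t\in\lambda(\Omega)$, and (b) follows from (a).

Finally, the first parts of the batches supply indices $j_k\to\infty$ with $t_{j_k}\to\lambda(\omega)$. Change the $j_k$-th coordinate of $x_\omega$ so that the norm becomes $1$. This gives (c).
\qed

\medskip
In the rest of this section the variable of \eqref{QP} is called $z$. We say that \eqref{QP} {\it encodes} $Z$ if, for some objects as in Lemma \ref{model}, some bounded linear map $z\mapsto x(z)\in\ell^2$ and some bounded set $F_0\subset F$, the following hold.
\begin{itemize}
\item[(E1)] $f\geqslant0$ on $F$. If $z\in F$ and $f(z)=0$, then $x(z)=x_\omega$ for some $\omega\in Z$.
\item[(E2)] For each $\omega\in\Omega$ there are $z^k\in F_0$ with $f(z^k)\to0$ and $x(z^k)\wto x_\omega$. If $\omega\in Z$, the sequence may be taken constant.
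\end{itemize}

\begin{lemma}\label{segment}
Suppose that \eqref{QP} encodes $Z$. For every $\tau\in[0,1]$, the function
\[
f_\tau(z)=f(z)+\big(\langle e,x(z)\rangle-\tau\big)^2
\]
has infimum $0$ on $F$. The infimum is attained exactly when $\tau\in\pi(Z)$. Each minimizer satisfies $x(z)=x_\omega$ with $\omega\in Z$ and $\pi(\omega)=\tau$. Moreover, finitely many constraints with any prescribed positive semidefinite operators can be added so that the problem still encodes $Z$.
\end{lemma}
{\it Proof.} Apply (E2) to an $\omega$ with $\pi(\omega)=\tau$. This shows that the infimum is $0$, and that it is attained if $\omega\in Z$. The converse and the description of minimizers follow from (E1). For the last claim, add the constraints $Q_i(z)-N\leqslant0$, with $N$ so large that they hold on $F_0$.
\qed

\medskip
Up to additive constants, the problems with objectives $f_\tau$ form a segment. Both constructions below use continuous affine maps $X_1,X_2:\HH\to\ell^2$ and $\xi_1,\xi_2:\HH\to\R$, through the quadratic functions
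\begin{equation}\label{pqr}
r=\|X_1\|^2-\xi_1^2,\qquad q=\langle X_1,X_2\rangle-\xi_1\xi_2,\qquad p=\|X_2\|^2-\xi_2^2 .
\end{equation}
The matrix $\left(\begin{smallmatrix}r&q\\q&p\end{smallmatrix}\right)$ is a Gram matrix minus a matrix of rank at most one, so it is never negative definite. Also,
\begin{equation}\label{identity}
p-2tq+t^2r=\|X_2-tX_1\|^2\quad\mbox{whenever }\xi_2=t\xi_1 .
\end{equation}
Call a family of vectors {\it separated} if it is orthogonal for the inner product and for the bilinear forms of $T_1$ and $T_2$. A finite separated family can be extended by any vector from a closed subspace of finite codimension.

\begin{lemma}\label{first}
Let $T_1,T_2$ be positive semidefinite and linearly independent modulo compact operators. Every $G_\delta$ set $Z\subset\Omega$ is encoded by a problem with $m=2$ which has these constraint operators and satisfies the Slater condition.
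\end{lemma}
{\it Proof.} Consider the limits of $(Q_1(h_k),Q_2(h_k))$ along weakly null sequences. They do not lie on one line through the origin, for otherwise a nontrivial combination of $T_1,T_2$ would be compact. So two of them, $\alpha,\beta\in\R^2_+$, are linearly independent. Constraints may be multiplied by positive constants, so we may assume $\alpha+\beta=(1,1)$.

Choose inductively a bounded separated family $u_0,w_0,u_1,w_1,\dots$ at which the values of $(Q_1,Q_2)$ are uniformly close to $\alpha$ and $\beta$, respectively. If they are close enough, each point of a fixed neighbourhood of $(1,1)$ is, for every $j$, a combination of the values at $u_j$ and $w_j$ with coefficients in $[0,2]$.

Apply Lemma \ref{model} with $U=(0,\epsilon)$, where $\epsilon$ is small. There is then a bounded sequence $v_j\in{\rm span}\{u_j,w_j\}$ such that $Q_1(v_0)=Q_2(v_0)=1$ and
\[
Q_1(v_j)=4+2t_j-t_j^2,\qquad Q_2(v_j)=4-2t_j-t_j^2\qquad(j\geqslant1).
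\]
The $v_j$ are orthogonal and bounded away from zero. Let $Y$ be their orthogonal complement. The decomposition
\[
z=\sum_{j\geqslant1}x_jv_j+uv_0+y
\]
defines bounded linear coordinates $(x,u,y)\in\ell^2\times\R\times Y$.

In \eqref{pqr}, take
\[
X_1=x+B_1y,\quad X_2=Mx-b+B_2y,\quad\xi_1=1+\beta_1(y),\quad\xi_2=u+\beta_2(y),
\]
where the bounded operators $B_1,B_2$ and functionals $\beta_1,\beta_2$ are still to be chosen. On $y=0$, the quadratic parts of $4r+2q-p$ and $4r-2q-p$ are $Q_1$ and $Q_2$. Their terms which are bilinear in $(x,u)$ and $y$ are
\[
2\big\langle x,(4\pm M)B_1y+(\pm1-M)B_2y\big\rangle+2u(\beta_2\mp\beta_1)(y).
\]
Since
\[
\det\begin{pmatrix}4+t&1-t\\4-t&-1-t\end{pmatrix}=-8-2t^2,
\]
we can choose $B_1,B_2,\beta_1,\beta_2$ so that these terms agree with the corresponding terms of $Q_1$ and $Q_2$. Hence there are continuous quadratic forms $\rho_1,\rho_2$ on $Y$ such that
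\[
g_1=4r+2q-p+\rho_1(y),\qquad g_2=4r-2q-p+\rho_2(y)
\]
have exactly the operators $T_1$ and $T_2$. Note that $g_i(0)=-4-\|b\|^2<0$. Choose $C\geqslant0$ with $|\rho_i(y)|\leqslant C\|y\|^2$, and put
\[
f=p-2r+(C+1)\|y\|^2 .
\]

Suppose that $z\in F$ and $f(z)\leqslant0$. Then
\begin{equation}\label{cone}
4r+2|q|-p\leqslant C\|y\|^2,\qquad p-2r\leqslant-(C+1)\|y\|^2 .
\end{equation}
Thus $2r+2|q|\leqslant-\|y\|^2$ and $p\leqslant2r$. If $r<0$, then $pr\geqslant2r^2>q^2$, and the matrix after \eqref{pqr} would be negative definite. So $r=q=0$ and $y=0$. Then \eqref{cone} gives $p=0$, so $f(z)=0$. Now $\|x\|=1$, and \eqref{identity} with $t=u$ gives $(M-u)x=b$. By Lemma \ref{model}(b), this proves (E1).

For (E2), take $y=0$, $u=\lambda(\omega)$, and $x=x^k$ from Lemma \ref{model}(c). At these points $r=0$ and $p,q\to0$, so $f,g_1,g_2\to0$. The $g_i$ are convex and negative at $0$. So multiplying the points by suitable factors in $(0,1]$ tending to $1$ makes them feasible. If $\omega\in Z$, then $p=q=r=0$ and no correction is needed. All these points lie in one bounded set.
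\qed

\begin{lemma}\label{secondcon}
Let $T_1,T_2$ be positive semidefinite. Suppose that $T_1$ is not compact and $T_2=\kappa T_1+K$, where $\kappa\geqslant0$ and $K$ is compact of infinite rank. Every $G_\delta$ set $Z\subset\Omega$ is encoded by a problem with $m=8$ whose constraint operators are $T_1,T_2$ and six operators of finite rank.
\end{lemma}
{\it Proof.} Put $Q_K=Q_2-\kappa Q_1$. Let $\HH_+$ and $\HH_-$ be the positive and negative spectral subspaces of $K$. As $Q_1\geqslant0$, it fails to be weakly continuous on one of $\HH_+$, $\HH_-$, $\ker K$. So for one choice of sign, $\HH_\pm$ is infinite dimensional and $Q_1$ is not weakly continuous on $\HH_\pm\oplus\ker K$. If the sign is minus, then $\kappa>0$, and interchanging $T_1,T_2$ replaces $K$ by $-K/\kappa$. We may therefore assume that the sign is plus.

{\it Step 1: an embedding.} In $\HH_+\oplus\ker K$, choose inductively a bounded separated family $u_1,w_1,u_2,w_2,\dots$ with
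\[
Q_1(u_n)=1,\qquad Q_1(w_n)\leqslant1,\qquad Q_K(w_n)>0 .
\]
Apply Lemma \ref{model} with $U=(\frac14,\frac12)$. Choose $\varphi_j>0$ such that $\frac43\sum_{j\geqslant n}\varphi_j^2\leqslant Q_K(w_n)$ for all $n$. Define $J:\ell^2\to\ell^2$ by
\[
(Jx)_k=\sum_j\varphi_jt_j^{\,k}x_j,\qquad k=0,1,2,\dots
\]
The $j$-th column of $J$ has squared norm at most $\frac43\varphi_j^2$, so $J$ is compact. It is injective, because the finite measure $\sum_j\varphi_jx_j\delta_{t_j}$ is determined by its moments. Also $JM=SJ$, where $S$ is the backward shift. By the min--max principle, the decreasing eigenvalues $\nu_n$ of $J^*J$ satisfy $0<\nu_n\leqslant Q_K(w_n)$.

Since $Q_K(u_n)\to0$, we may pass to a subsequence of the $u_n$ alone and assume $Q_K(u_n)\leqslant\nu_n$. The form $Q_K-\nu_nQ_1$ is nonpositive at $u_n$ and nonnegative at $w_n$. Its zero on the segment between them can be scaled to a vector $v_n=\alpha_nu_n+\beta_nw_n$ with $Q_1(v_n)=1$ and $Q_K(v_n)=\nu_n$. These equations give $|\alpha_n|,|\beta_n|\leqslant1$. Sending an orthonormal eigenbasis of $J^*J$ to $(v_n)$ defines an isomorphic embedding $V:\ell^2\to\HH_+\oplus\ker K$ with
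\[
Q_1(Vx)=\|x\|^2,\qquad Q_K(Vx)=\|Jx\|^2 .
\]
Its range has infinite codimension.

{\it Step 2: the constraints.} Let $\iota$ be an isometry of $\R^5$ into the orthogonal complement of the range of $V$. Let $Y$ be the orthogonal complement of both ranges. For a small $\eta>0$, introduce coordinates by
\[
z=z'+\eta\,\iota(\xi_1,\xi_2,\sigma_0,\sigma_1,\sigma_2),\qquad z'=Vx+y,\quad y\in Y .
\]
The forms $h_i=Q_i(z)-Q_i(z')$, $i=1,2$, have finite rank, and their norms in these coordinates are $O(\eta)$. Let $\hat h_i$ be the form whose operator, in these coordinates, is the absolute value of the operator of $h_i$.

Since $K\geqslant0$ on the invariant subspace $\HH_+\oplus\ker K$, we have $\|KVx\|^2\leqslant2\|K\|\,\|Jx\|^2$. So there is a bounded operator $B:Y\to\ell^2$ with $\langle KVx,y\rangle=2\langle Jx,By\rangle$. In \eqref{pqr}, use the coordinates $\xi_1,\xi_2$ and
\[
X_1=Jx+By,\qquad X_2=SX_1-Jb .
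\]
Then $\|X_1\|^2\leqslant Q_K(z')+C\|y\|^2$ for a constant $C$. Let $\chi$ be the coordinate of $X_1$ with index $0$. The quadratic part of $p-r$ is $\xi_1^2-\xi_2^2-\chi^2$, which has finite rank. Define
\begin{gather*}
g_1=Q_1(z)-1-\sigma_1,\qquad g_2=Q_2(z)-\kappa-\sigma_2,\\
\psi_1=\sigma_1-h_1,\qquad\psi_2=\sigma_2-h_2-\xi_1^2,\qquad\psi_3=p-r,\\
\theta=\sigma_0-(\xi_1^2+\xi_2^2+\chi^2+\hat h_1+\hat h_2).
\end{gather*}
Besides $g_1,g_2\leqslant0$, impose the six constraints
\begin{equation}\label{six}
\psi_1\leqslant\theta,\quad\psi_2\leqslant\theta,\quad\psi_3\leqslant\theta,\quad0\leqslant\theta,\quad2\xi_2\leqslant\xi_1,\quad\xi_1\leqslant4\xi_2 .
\end{equation}
They are convex, and their operators have finite rank.

{\it Step 3: the objective.} Put $\Delta=Q_1(z')-1$. On $F$,
\begin{equation}\label{sums}
\Delta=g_1+\psi_1\leqslant\theta,\qquad\kappa\Delta+Q_K(z')-\xi_1^2=g_2+\psi_2\leqslant\theta .
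\end{equation}
So the quadratic function $\Theta=\theta+(\theta-\Delta)+\|y\|^2$ is a sum of three terms which are nonnegative on $F$. There we also have $r\leqslant\theta-\kappa\Delta+C\|y\|^2$ and $p\leqslant r+\theta$. Hence $p,r\leqslant C_1\Theta$ on $F$ for a constant $C_1>0$. Put
\[
f=-q+(4C_1+1)\Theta .
\]
At each point of $F$ we have $\xi_2=t\xi_1$ for some $t\in[\frac14,\frac12]$. Dividing \eqref{identity} by $2t$ gives
\[
f\geqslant\|X_2-tX_1\|^2+\Theta\geqslant0 .
\]
If $f=0$, then $y=0$, $\|x\|^2-1=\Delta=0$, and $J((M-t)x-b)=X_2-tX_1=0$. As $J$ is injective, (E1) follows from Lemma \ref{model}(b).

For (E2), take $y=0$, any unit vector $x$, $\xi_1=\|X_1\|$ and $\xi_2=\|X_2\|$. Then $\Delta=p=r=\psi_3=0$. The equations $\theta=\psi_1=\psi_2=0$ for $\sigma=(\sigma_0,\sigma_1,\sigma_2)$ read
\[
\sigma=(\xi_1^2+\xi_2^2+\chi^2,\ 0,\ \xi_1^2)+(\hat h_1+\hat h_2,\ h_1,\ h_2).
\]
The first vector does not depend on $\sigma$ and is bounded uniformly in $x$ and $\eta$. The second is $O(\eta)(1+|\sigma|^2)$. So for a fixed small $\eta$, Brouwer's theorem gives a solution $\sigma$, bounded uniformly in $x$. By the equalities in \eqref{sums}, $g_1=g_2=\Theta=0$ at the resulting point.

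Now let $x=x^k$ be as in Lemma \ref{model}(c). Since $J$ is compact, $X_1\to Jx_\omega\neq0$ and $X_2\to\lambda(\omega)Jx_\omega$. As $\frac14<\lambda(\omega)<\frac12$, the last two constraints in \eqref{six} hold for large $k$. Finally,
\[
f=\|X_1\|\,\|X_2\|-\langle X_1,X_2\rangle\to0 .
\]
If $\omega\in Z$, the sequence can be taken constant.
\qed

\medskip
We can now prove the two classification theorems.

\begin{theorem}\label{two}{\rm(Dichotomy for two quadratic constraints)}
Fix positive semidefinite operators $T_1,T_2$ and an integer $m\geqslant2$. Let $\cal C$ be the class of all problems \eqref{QP} with these $T_1,T_2$ and with $T_i=0$ for $i\geqslant3$. If $T_1,T_2$ are linearly dependent modulo compact operators, then $\cal C$ is tame. Otherwise it is wild.
\end{theorem}
{\it Proof.} Suppose the operators are dependent. If both are compact, Condition P(a) holds. If not, renumber so that $T_1$ is not compact. Then $T_2-\kappa T_1$ is compact for some $\kappa$. Testing $Q_2\geqslant0$ on a weakly null sequence with $Q_1(h_k)\to1$ shows that $\kappa\geqslant0$. So Condition P(c) holds. In both cases Theorem \ref{tame} applies.

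If the operators are independent, write the given analytic set as $\pi(Z)$ and apply Lemmas \ref{first} and \ref{segment}.
\qed

\begin{theorem}\label{many}{\rm(Dichotomy with additional constraints of finite rank)}
Fix positive semidefinite operators $T_1,\dots,T_l$ and an integer $k\geqslant6$. Let $\cal C$ be the class of all problems \eqref{QP} with $m=l+k$, with these $T_1,\dots,T_l$, and with $T_{l+1},\dots,T_m$ of finite rank. Then $\cal C$ is tame if
\begin{itemize}
\item[\rm(i)] $T_1,\dots,T_l$ are all compact, or
\item[\rm(ii)] they are pairwise linearly dependent modulo operators of finite rank.
\end{itemize}
Otherwise it is wild.
\end{theorem}
{\it Proof.} The class is Borel, because a bound on the rank is expressed by the vanishing of minors. Under (i), Condition P(a) holds and Theorem \ref{tame} applies. Suppose that (i) fails, and renumber so that $T_1$ is not compact. Under (ii), Condition P(b) holds, with $\kappa_i\geqslant0$ as in the previous proof, and Theorem \ref{tame} applies again.

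If (ii) also fails, we may assume that $T_1,T_2$ are independent modulo operators of finite rank. If they are independent modulo compact operators, use Lemma \ref{first}. If not, then $T_2=\kappa T_1+K$ with $\kappa\geqslant0$ and $K$ compact of infinite rank, and we use Lemma \ref{secondcon}. In both cases Lemma \ref{segment} supplies the remaining constraints and the required segments.
\qed

\medskip
In the wild cases, knowing that a solution exists does not make it possible to find one, even with a random input $\zeta$.

\begin{corollary}\label{nosolver}
Each wild class in Theorems \ref{two} and \ref{many} contains a segment of solvable problems with the following property. There is no Borel map $z:[0,1]^2\to\HH$ such that, for every $\tau$, the point $z(\tau,\zeta)$ solves the problem indexed by $\tau$ for a set of $\zeta$ of positive Lebesgue measure. In particular, no sequence of Borel maps $z^k:[0,1]\to\HH$ converges weakly to a solution for every $\tau$.
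\end{corollary}
{\it Proof.} Take $E_0,E_1$ from Theorem \ref{dst}(c). Write $E_i=\pi(Z_i)$, where $Z_i$ is a $G_\delta$ subset of $\Omega_i=\{\omega\mid j_1=i\}$. Encode $Z=Z_0\cup Z_1$. Every member of the resulting segment is solvable.

For a solution $z$ with $x=x(z)=x_\omega$, we have $\lambda(\omega)=\langle Mx-b,x\rangle$. Since $\lambda(\Omega_0)$ is compact, ``$z$ is a solution with $\omega\in\Omega_0$'' is a Borel condition on $(\tau,z)$. Given a map as in the statement, let $B$ be the set of $\tau$ for which $z(\tau,\zeta)$ satisfies this condition with positive probability. By Fubini's theorem $B$ is Borel. By Lemma \ref{segment}, $B\subset E_0$ and $[0,1]\setminus B\subset E_1$, a contradiction. The last claim follows because a pointwise weak limit of Borel maps is Borel.
\qed

\begin{example}{\rm
On $\HH=H^1_0(0,1)$, consider two isoperimetric constraints with the Legendre forms
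\[
Q_i(x)=\int_0^1\big(a_i(t)\dot x(t)^2+b_i(t)x(t)^2\big)dt,\qquad i=1,2,
\]
where $a_i>0$ and $b_i\geqslant0$ are continuous. The operator of a combination $\int_0^1(a\dot x^2+bx^2)dt$ is compact exactly when $a=0$, and has finite rank exactly when $a=b=0$. So the class with these two constraints is tame if $a_1/a_2$ is constant, and wild otherwise. When six constraints of finite rank are also allowed, it is tame exactly when $Q_1$ and $Q_2$ are proportional.}
\end{example}

\section{Conclusions}

For problems with unrestricted objectives in separable infinite dimensional Hilbert spaces, we have classified the constraint operators which admit a Borel criterion for solution existence in two settings. The first has two quadratic constraints and finitely many linear ones. The second has any finite number of quadratic constraints, with at least six more of finite rank. In these settings, whenever a Borel criterion exists, Theorem \ref{criterion} together with Lemma \ref{slater} provides one.

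The negative results concern Borel conditions. They do not exclude conditions which ask for a multiplier or a vector in an uncountable set. They also need objectives which are not weakly lower semicontinuous. For weakly lower semicontinuous objectives, in particular Legendre ones, solution sets are weakly closed, and every Borel class is tame by Theorem \ref{dst}(a).

Two questions are left open. What is the least number which can replace six in Theorem \ref{many}? By Theorem \ref{two} it is not zero. And what is the classification when the objective operator $T$ is prescribed as well?

\end{document}
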